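# Worst-Case Cost of Nested Analytical Target Cascading on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**The convergence theory of analytical target cascading splits a design hierarchy recursively and runs each inner loop to convergence. The worst-case cost of this nested process is determined for strongly convex problems with squared deviations, condition number $\kappa$, and initial optimality gap at most one. For nesting depth $d$, the worst-case number of subproblem solutions that each improve the objective by more than $\epsilon$ is**

$$\min\left\{\frac1\epsilon,\ \left(\frac{\kappa^{\lceil d/2\rceil}}{\epsilon}\right)^{1/2},\ \left(\frac{\kappa^{d+1}}{\epsilon}\right)^{1/3},\ \kappa^d\right\}$$

**up to logarithms and factors that depend only on the number of levels. The lower bound holds for every common loop tolerance up to $\epsilon$, on one problem with linear models that serves for all nestings. The upper bound allows arbitrary convex constraints within each level and holds for exact loops and for tolerances up to about $\epsilon/\kappa^2$. With a fixed tolerance, every nesting can need a number of subproblem solutions that is superpolynomial in the number of levels, on a problem for which level-by-level sweeps need polynomially many.**

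## Nomenclature

$A$ = Hessian of the quadratic part of the objective
$C$ = absolute constant, not always the same
$d$ = nesting depth
$F$ = forest, identified with an interval of levels
$f$ = objective of the relaxed design target problem
$N$ = total number of level subproblems solved
$N_\epsilon$ = number of these solutions that lower $f$ by more than $\epsilon$
$n$ = number of levels
$\|v\|_A$ = $(v^tAv)^{1/2}$
$\delta$ = loop tolerance
$\kappa$ = condition number
$\partial_Ff$ = subdifferential of $f$ in the variables of $F$

## I. Introduction

Analytical target cascading (ATC) designs a hierarchical product by solving a subproblem for each element. Targets are sent down, responses are sent up, and their deviations are penalized [1]. Michelena, Park, and Papalambros [2] based the convergence of ATC on a recursion. The hierarchy is cut into an upper and a lower subforest, the two are optimized in turn until they settle, and each is itself optimized by the same procedure. Four levels can be nested in five ways, all shown in Fig. 5 of Ref. 2. That paper gives no operation count. It reports that the computational burden was moderate in case studies and that inner tolerances could be loosened at first.

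Later work reduced the cost by changing the method. Michalek and Papalambros [3] updated the weights, Tosserams et al. [4] introduced multipliers, and Li et al. [5] developed alternatives to nested coordination and compared them numerically. Convergence of nested iterations for linear systems was studied by Lanzkron et al. [6]. Rates are known for alternating minimization over two blocks [7,8]. Worst-case examples are known for cyclic and symmetric sweeps [9–11], which have no inner loops.

The closest result to the count studied here is due to Güntürk and Thao [12]. For arbitrary products of projections onto finitely many subspaces of a Euclidean space, they show that every positive power of the step lengths is summable, with a constant that depends on the subspaces. To our knowledge, no lower bound that grows with the nesting depth has been proved for ATC, and no matching bounds in depth, conditioning, and accuracy are known for nested block minimization.

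One loop between two subforests needs $O(\kappa\log(1/\epsilon))$ passes. It does not follow that $d$ nested loops cost $\kappa^d$, because each loop starts from the current design and all loops draw on the same limited decrease in the objective. We show that the worst case for strongly convex problems is governed by

$$\Phi_d(\kappa,\epsilon):=\min\left\{\epsilon^{-1},\ (\kappa^{\lceil d/2\rceil}/\epsilon)^{1/2},\ (\kappa^{d+1}/\epsilon)^{1/3},\ \kappa^d\right\}\tag{1}$$

The two middle terms come from an interaction between consecutive loops. Informally, the $i$th loop can make $J_i\le\kappa$ productive passes each time it is entered if and only if

$$\prod_{i=1}^dJ_i\ \prod_{i=1}^{d-1}\max\left\{1,\frac{J_iJ_{i+1}}{\kappa}\right\}\lesssim\frac1\epsilon$$

Expression (1) is the largest value of $J_1\cdots J_d$ under this restriction.

Section II defines the process. Section III constructs a problem that keeps $d$ loops busy at once, and Sec. IV derives the inequalities that limit such behavior. Section V proves the lower and upper bounds and compares the solution sequences of Ref. 2.

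## II. Nested Target Cascading and the Relaxed Design Problem

### A. Assumptions and Definitions

Deviations are measured by squared Euclidean norms, which supplies the differentiability used in Ref. 2; see also Ref. 13. Let $x_\ell$ collect the variables of level $\ell$, for $\ell=1,\dots,n$ with $n\ge2$. The relaxed problem is

$$\min_x f(x),\qquad f(x)=\tfrac12x^tAx+\sum_{\ell=1}^n\varphi_\ell(x_\ell)\tag{2}$$

The following are assumed throughout:

1) The matrix $A$ is block tridiagonal, because deviations link adjacent levels. The variables are scaled so that $0\preceq A\preceq I$.

2) Each $\varphi_\ell$ is closed, proper, and convex. It contains the linear terms and the indicator function of the feasible set of its level.

3) The function $f$ is strongly convex with modulus $1/\kappa$, where $\kappa\ge1$.

4) The initial design satisfies $f(x^0)-\min f\le1$.

For a forest $F$, let $x^F$ minimize $f$ with the variables outside $F$ fixed at their values in $x$. The *gap* of $F$ at $x$ is $\Gamma=f(x)-f(x^F)$. If $\xi\in\partial_Ff(x)$ and $v$ is supported on $F$, then

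$$f(x+v)\ge f(x)+\xi^tv+\tfrac12\max\{\|v\|_A^2,\ \|v\|^2/\kappa\}\tag{3}$$

Consequently,

$$\|x-x^F\|^2/(2\kappa)\le\Gamma\le\kappa\|\xi\|^2/2\tag{4}$$

We also use $\|Av\|\le\|v\|_A\le\|v\|$.

### B. Realization by Linear Models

Every positive definite block tridiagonal quadratic form is a relaxed ATC objective. Completing squares from the bottom level upward gives

$$f(x)=\|U_1x_1\|^2+\sum_{\ell=1}^{n-1}\|V_\ell x_\ell-U_{\ell+1}x_{\ell+1}\|^2$$

for suitable matrices $U_\ell$ and $V_\ell$. Take one element per level, with local variables $x_\ell$. The bottom element has response $U_nx_n$. Element $\ell<n$ holds a copy $\bar R_{\ell+1}$ of its child's response, and its own response is

$$R_\ell=\big(U_\ell x_\ell,\ \bar R_{\ell+1}-(V_\ell x_\ell,0)\big)$$

Here $0$ pads the vector to the proper length. The design constraint of the element requires the second group of responses to vanish.

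Choose unit weights and the top-level target zero. After the equality constraints are eliminated, problem (4) of Ref. 2, with squared norms, is the minimization of $f$. The target is attainable, and the relaxed optimum $x=0$ is exactly consistent. The examples that follow thus involve no difficulty in finding weights.

### C. Description of the Nested Process

A *nesting* divides $\{1,\dots,n\}$ into two intervals, designates either one as first, and divides each again until only single levels remain. Its depth $d$ is the largest number of divisions leading to one level. Thus, $\log_2n\le d\le n-1$.

Given a tolerance $\delta\ge0$, a *call* of a forest $F$ is defined recursively:

1) If $F$ is one level, minimize $f$ over that level. This is one *solve*.

2) Otherwise, a *pass* calls the first subforest of $F$ and then the second. Passes are repeated until one lowers $f$ by at most $\delta$. If $\delta=0$ and this never happens, the limit is taken.

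Every call starts from the current design, and the process is one call of the whole hierarchy. The case $\delta=0$ is the process analyzed in Ref. 2. The *decrease* of a call or pass is the amount by which it lowers $f$.

*Lemma 1:*

a) Suppose that each level of $F$ is solved once, in any order, with total decrease $g$. At the resulting design, $\partial_Ff$ contains a vector $\zeta$ such that $\|\zeta\|\le2\sqrt g$ and $|\zeta^t\sigma|\le2\sqrt g\,\|\sigma\|_A$ for every $\sigma$ supported on one level.

b) At the end of any call of $F$, the same bounds hold with $\delta$ in place of $g$. In particular, the gap of $F$ is at most $2\kappa\delta$.

c) If $\delta>0$, a call with decrease $g$ contains at most $n(1+dg/\delta)$ solves.

*Proof:* a) Let $D_\ell$ be the step at level $\ell$. By inequality (3), $\sum\|D_\ell\|_A^2\le2g$. Zero is a subgradient for level $\ell$ just after its solve. At the end, we may therefore take $\zeta_\ell=\sum_{\ell'}(AD_{\ell'})_\ell$, summed over the at most two neighbors solved later. Hence $\|\zeta\|^2\le2\sum\|AD_{\ell}\|^2\le4g$. The second bound follows from the Cauchy–Schwarz inequality for $\|\cdot\|_A$.

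b) The claim is trivial for a single level. Let $\delta>0$. The last pass has decrease at most $\delta$, so every loop inside it stops after one pass. It therefore solves each level once, and part a applies.

For $\delta=0$, assume inductively that the two subforests are minimized exactly. Let $\Delta$ be the step of the second subforest in a pass with decrease $g$. The restriction of $A\Delta$ to the first subforest belongs to $\partial_Ff$ after the pass, and its squared norm is at most $2g$. By inequality (4), the remaining gap is at most $\kappa g$. The passes thus converge to the minimizer, where $\zeta=0$.

c) Passes on a fixed forest do not overlap in time, so at most $g/\delta$ of them are not the last pass of their call. The number of calls therefore grows by at most $g/\delta$ from a forest to either subforest. □

## III. Design Problem for a Chain of Nested Forests

### A. Construction

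A *chain* of length $d$ is a sequence $\{1,\dots,n\}=F_1\supset\dots\supset F_{d+1}$ in which each $F_{i+1}$ is a nonempty proper initial or final segment of $F_i$, and $F_d$ has two levels. Every nesting of depth $d$ contains such a chain. Put $S_i=F_i\setminus F_{i+1}$, and let $\ell_i$ be the level of $S_i$ adjacent to $F_{i+1}$.

Fix real numbers $K\ge1$ and $J_1,\dots,J_d\in[1,K]$ with $J_d=K$. Define

$$\Lambda=10^6n^2,\qquad m_i=\Lambda J_i,\qquad W_i=\operatorname{diag}(m_i,2m_i)$$

$$\gamma_i=\min\{J_i,\ K/J_{i+1}\}^{1/2}\quad(1\le i<d)$$

Then

$$n\le10^{-6}m_i,\qquad n\gamma_i^2\le10^{-6}m_i,\qquad m_{i+1}\gamma_i^2\le\Lambda K\tag{5}$$

Write $\mathbf 1=(1,1)^t$ and $c=(1,-1)^t$. *Stage* $i$, for $i=1,\dots,d$, has the following variables in $\mathbb R^2$:

1) A variable $u_i$ lies at level $\ell_i$.

2) A variable $p_i$ lies at the level of $F_{i+1}$ adjacent to $\ell_i$.

3) For $i\ge2$, put $k_i=|\ell_i-\ell_{i-1}|$. *Relay* variables $z_{i,1},\dots,z_{i,k_i-1}$ lie on the successive levels strictly between $\ell_{i-1}$ and $\ell_i$. They lie either all in $S_i$ or all in $F_{i+1}$.

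Set $k_1=1$ and $z_{1,0}=0$, and use the abbreviations

$$z_{i,0}=\gamma_{i-1}(c^tu_{i-1})\mathbf 1\quad(i\ge2),\qquad z_{i,k_i}=u_i,\qquad e_i=u_i-z_{i,0}$$

The objective is $f_1$, where

$$f_i=\sum_{j=i}^d(E_j+B_j)$$

$$E_i=\frac{k_i}2\sum_{s=1}^{k_i}\|z_{i,s}-z_{i,s-1}\|^2,\qquad B_i=\tfrac12(u_i-p_i)^tW_i(u_i-p_i)\tag{6}$$

Terms with indices outside $1,\dots,d$ are zero. Each square involves at most two adjacent levels. Moreover,

$$E_i=\tfrac12\|e_i\|^2+\tilde E_i,\qquad \tilde E_i=\frac{k_i}2\sum_s\left\|z_{i,s}-z_{i,s-1}-\frac{e_i}{k_i}\right\|^2\tag{7}$$

The term $B_i$ makes the two components of $u_i$ approach a common target at different speeds, and only their difference is passed on. Each small move of one stage therefore starts a long transient in the next. A completed transient passes on nothing, which keeps the condition numbers of the stages from multiplying.

*Lemma 2:* After each variable is rescaled, the Hessian of $f_1$ lies between $I/\kappa_0$ and $I$, where $\kappa_0=200\Lambda K$.

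*Proof:* Let

$$Q=\sum_i\Big(m_i\|u_i\|^2+m_i\|p_i\|^2+n\sum_{0<s<k_i}\|z_{i,s}\|^2\Big)$$

We have $2B_i\le4m_i(\|u_i\|^2+\|p_i\|^2)$ and

$$2E_i\le4n\sum_{0<s<k_i}\|z_{i,s}\|^2+2n\|u_i\|^2+8n\gamma_{i-1}^2\|u_{i-1}\|^2$$

Thus, $2f_1\le5Q$ by inequalities (5).

For the other direction, $c^t\mathbf 1=0$ gives $c^tu_i=c^te_i$. Hence $\|z_{i,0}\|^2\le8\gamma_{i-1}^2E_{i-1}$. Because $\|z_{i,s}-z_{i,0}\|^2\le2E_i$,

$$\|z_{i,s}\|^2\le4E_i+16\gamma_{i-1}^2E_{i-1},\qquad 1\le s\le k_i$$

Also, $m_i\|p_i\|^2\le2m_i\|u_i\|^2+4B_i$. Therefore,

$$Q\le\sum_i\left[(3m_i+n^2)(4E_i+16\gamma_{i-1}^2E_{i-1})+4B_i\right]\le80\Lambda Kf_1$$

Rescale the variables so that $5Q$ is the squared Euclidean norm. □

Rescaling affects neither solves nor gaps, so we continue with the original variables.

### B. Behavior of the Nested Process

In this subsection, $f$ is the sum of $f_1$ and a quadratic form in other variables, the nesting contains the chain, and $0\le\delta\le\epsilon$. Put $\eta=(4\kappa_0\epsilon)^{1/2}$. By Lemma 1b, Lemma 2, and inequality (4) applied to $f_1$, every call leaves its forest with an $f_1$-gap of at most $\eta^2/2$.

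For calls of $S_i$ and $F_{i+1}$, write this bound as $\eta_i^2/2$. We take $\eta_i=\eta$ for $i<d$. We may take $\eta_d=0$, because $S_d$ and $F_{d+1}$ are single levels.

All variables of stages $i,\dots,d$ lie in $F_i$, and they occur only in $f_i$. The only other variable in $f_i$ is $u_{i-1}$, which lies outside $F_i$. Hence, $f_i$ never increases during a call of $F_i$. The variables of these stages can also be chosen to make $f_i$ zero. It follows that

$$\tfrac12\|e_i\|^2\le f_i\le\tfrac12\eta^2\quad\text{at the end of every call of }F_i\tag{8}$$

A *regular step* is a call of $S_i$ that directly follows a call of $F_{i+1}$ within the same call of $F_i$.

*Lemma 3:* Suppose that a regular step starts with $e_i=e$ and changes $u_i$ by $\Delta$. Then

$$\|W_i\Delta+e\|\le4\sqrt{m_i}\,\eta_i+10^{-5}m_i\|\Delta\|$$

*Proof:* Before the step, $B_i+f_{i+1}\le\eta_i^2/2$, because these terms can be made zero within $F_{i+1}$ without changing any other term. We estimate the three parts of $\nabla_{u_i}f_1$ after the step.

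The gradient of $B_i$ differs from $W_i\Delta$ by at most $\sqrt{2m_i}\,\eta_i$.

The gradient of $E_{i+1}$ is $k_{i+1}\gamma_ic\mathbf 1^t(z_{i+1,0}-z_{i+1,1})$. Its norm is at most $2\gamma_i\sqrt n\,\eta_i$ before the step, and it changes by at most $4n\gamma_i^2\|\Delta\|$.

The gradient of $E_i$ is $k_i(u_i-z_{i,k_i-1})$. By Eq. (7), it is within $(2n\tilde E_i)^{1/2}$ of the current $e_i$. If the relays lie in $F_{i+1}$, then $\tilde E_i\le\eta_i^2/2$ before the step, and the gradient then changes by $k_i\Delta$. If they lie in $S_i$ or are absent, then $\tilde E_i\le\eta_i^2/2$ after the step, when $e_i=e+\Delta$. In both cases, the final gradient is within $\sqrt n\,\eta_i+n\|\Delta\|$ of $e$.

Finally, the Hessian of $f_1$ in $u_i$ is at most $3m_iI$. The gap bound for $S_i$ therefore gives $\|\nabla_{u_i}f_1\|\le\sqrt{3m_i}\,\eta_i$ after the step. Combine these estimates with inequalities (5). □

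Define

$$\alpha_1=(4n)^{-d/2},\qquad\alpha_{i+1}=\frac{\gamma_i\alpha_i}{4m_i},\qquad P=\prod_{i=1}^dJ_i\prod_{i=1}^{d-1}\max\left\{1,\frac{J_iJ_{i+1}}K\right\}$$

Start from $u_1=p_1=\alpha_1\mathbf 1$, with all other variables of $f_1$ zero. The initial value of $f_1$ is $\alpha_1^2$.

*Lemma 4:* If $\epsilon P\le\Lambda^{-3d}$, then at least $J_1\cdots J_d$ solves each lower $f$ by more than $\epsilon$ and leave $f_1\ge\alpha_1^2/2$.

*Proof:* Because $J_i^2/\gamma_i^2=J_i\max\{1,J_iJ_{i+1}/K\}$,

$$\alpha_d^2=(4n)^{-d}(16\Lambda^2)^{1-d}K/P\ge16\Lambda^2K\epsilon\ge10^4\eta^2$$

The first inequality uses $64n\le\Lambda$. Inequalities (5) also give $\alpha_{i+1}\le\alpha_i/(4000\sqrt{m_i})$. Thus, for every $i$,

$$\eta\le0.01\alpha_i,\qquad4\sqrt{m_i}\,\eta_i\le10^{-5}\alpha_i\tag{9}$$

A call of $F_i$ is *charged* if, for some real $\alpha$ with $|\alpha|\ge\alpha_i$, it starts with

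$$\|e_i-\alpha\mathbf 1\|\le0.01|\alpha|,\qquad f_i\le2n\alpha^2$$

The call of $F_1$ is charged. Consider any charged call of $F_i$. During it, $e_i$ and $u_i$ change by the same amounts.

The bound $B_i\le2n\alpha^2$ holds throughout, so $\|u_i-p_i\|\le0.002|\alpha|$. If $S_i$ is called first, that opening call leaves $p_i$ fixed and therefore moves $u_i$ by at most $0.004|\alpha|$. Every other call of $S_i$ is a regular step.

If a regular step starts with $\|e_i-\alpha\mathbf 1\|\le0.03|\alpha|$, then Lemma 3 and inequalities (9) give

$$\|\Delta\|\le1.5|\alpha|/m_i,\qquad\|W_i\Delta+\alpha\mathbf 1\|\le0.04|\alpha|\tag{10}$$

By induction, $\|e_i-\alpha\mathbf 1\|\le(0.01+0.004+0.015)|\alpha|$ through the first $\lfloor m_i/100\rfloor$ regular steps. In this range, $\|e_i\|\ge|\alpha|>\eta$, so condition (8) prevents the call from ending. All of these steps take place, and each is followed by a call of $F_{i+1}$. Their number is at least $J_i$.

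Let $i<d$. Such a step adds $\alpha'\mathbf 1$ to $e_{i+1}$, where $\alpha'=-\gamma_ic^t\Delta$. Because $c^tW_i^{-1}\mathbf 1=1/(2m_i)$, inequalities (10) imply

$$|c^t\Delta+\alpha/(2m_i)|\le0.05|\alpha|/m_i$$

Hence, $|\alpha'|\ge\alpha_{i+1}$. Condition (8) held for $F_{i+1}$ before the step, and the step affects $f_{i+1}$ only through $z_{i+1,0}$. After the step, therefore,

$$\|e_{i+1}-\alpha'\mathbf 1\|\le\eta\le0.01|\alpha'|,\qquad\sqrt{2f_{i+1}}\le\eta+\sqrt{2n}\,|\alpha'|\le2\sqrt n\,|\alpha'|$$

The following call of $F_{i+1}$ is thus charged.

Let $i=d$. Each such step is a single solve, and its decrease is at least

$$\tfrac12\Delta^tW_d\Delta\ge\alpha_d^2/(4m_d)\ge4\Lambda\epsilon>\epsilon$$

Multiplying the counts over the stages gives $J_1\cdots J_d$ solves. After each of them, $\|e_1\|\ge\alpha_1$. □

## IV. Rates of Coordination Between Two Subforests

We return to the general problem (2). Consider a call of a forest $F$ with at least two levels. Number its calls of the two subforests $j=1,2,\dots$ in order, and refer to them as its *children*. Let $g_j$ be the decrease of child $j$, and let $b_j$ be the Euclidean distance between its initial and final designs. Let $b$ be the corresponding distance for the whole call.

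*Lemma 5:* For every $\delta\ge0$,

$$\sum_{j\ge J}g_j\le e^{-(J-2)/(5\kappa)}+24\kappa^2\delta,\qquad J\ge2\tag{11}$$

$$\sum_{j\ge J}g_j\le\frac{8b^2}J+24\kappa^2\delta,\qquad J\ge4\text{ even}\tag{12}$$

If $2\le j<k$ and child $k$ exists, then

$$g_k+\frac1{4\kappa}\sum_{i=j+1}^kb_i^2\le2(g_j+g_{j+1})+16k\kappa\delta\tag{13}$$

*Proof:* Let $y^j$ be the design after child $j$, let $y^*$ be the minimizer over $F$, and put $\Gamma_j=f(y^j)-f(y^*)$ and $\Delta_j=y^j-y^{j-1}$. Let $\Pi_j$ be the coordinate projection onto the subforest of child $j$, with $\Pi_0=\Pi_2$.

Let $\zeta_j$ be the subgradient that Lemma 1b supplies for child $j$. For $j\ge2$,

$$\xi_j:=\Pi_{j-1}A\Delta_j+\omega_j\in\partial_Ff(y^j),\qquad\omega_j:=\zeta_{j-1}+\zeta_j,\qquad\|\omega_j\|^2\le8\delta$$

Averaging the two bounds in inequality (3) gives $g_j\ge\|\Delta_j\|_A^2/4+b_j^2/(4\kappa)-2\sqrt\delta\,b_j$. Hence,

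$$\|\Delta_j\|_A^2\le4g_j+16\kappa\delta\tag{14}$$

By inequality (4),

$$\Gamma_j\le\kappa(\|\Delta_j\|_A^2+8\delta)\le4\kappa(\Gamma_{j-1}-\Gamma_j)+24\kappa^2\delta\tag{15}$$

Thus, $\Gamma_j-24\kappa^2\delta$ is at most $4\kappa/(4\kappa+1)$ times its preceding value. Because $\Gamma_1\le1$ and $\sum_{j\ge J}g_j\le\Gamma_{J-1}$, inequality (11) follows.

Next, put $v_j=\Pi_j(y^j-y^*)$. For $j\ge2$, we have $y^j-y^*=v_j+v_{j-1}$ and $\Delta_j=v_j-v_{j-2}$. Inequalities (3) and (4) give

$$\begin{aligned}\Gamma_j&\le v_{j-1}^tA(v_j-v_{j-2})-\tfrac12\|v_j+v_{j-1}\|_A^2+4\sqrt{\kappa\delta\Gamma_j}\\&\le\tfrac12\|v_{j-2}\|_A^2-\tfrac12\|v_j\|_A^2+\tfrac12\Gamma_j+8\kappa\delta\end{aligned}$$

Sum over $j=2,4,\dots,J-2$. There are at least $J/4$ terms, and $\Gamma_j$ is nonincreasing, so

$$\Gamma_{J-2}\le4\|y^0-y^*\|^2/J+16\kappa\delta$$

Lemma 1b and inequality (4) give $\|y^0-y^*\|\le b+2\kappa\sqrt\delta$. This proves inequality (12).

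Finally, put $\tau_i=-\Delta_i^tA\Delta_{i+1}$. For $i\ge2$, let $\beta=\|y^{i+2}-y^i\|\ge b_{i+1}$. Strong convexity gives

$$\beta^2/\kappa\le(\xi_{i+2}-\xi_i)^t(\Delta_{i+1}+\Delta_{i+2})\le\tau_i-\tau_{i+1}+\sqrt{32\delta}\,\beta$$

Therefore,

$$b_{i+1}^2/(2\kappa)\le\tau_i-\tau_{i+1}+16\kappa\delta\tag{16}$$

Inequality (3) at $y^{k-1}$ gives

$$g_k\le\tau_{k-1}+\sqrt{8\delta}\,b_k-\frac{b_k^2}{2\kappa}\le\tau_{k-1}-\frac{b_k^2}{4\kappa}+8\kappa\delta$$

Add inequality (16) for $i=j,\dots,k-2$. By inequality (14), $\tau_j\le2(g_j+g_{j+1})+16\kappa\delta$, and inequality (13) follows. □

*Remark:* Inequalities (11) and (12) are inexact versions of the familiar linear and sublinear rates; compare Refs. 7 and 8. Inequality (13) provides the link between consecutive loops. It bounds the sum of the squared displacements of all later children by the decrease of just two children. Comparing optimality conditions at successive times is a classical device in the theory of gradient flows [14].

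## V. Cost of Nested ATC

### A. Lower Bound

*Theorem 1:* Let $n\ge2$, $\kappa\ge1$, and $0<\epsilon<1$. There is an ATC problem with linear models, unit weights, and an attainable target, together with an initial design, that satisfies assumptions 1–4 and has the following property. For every nesting, of any depth $d$, and every tolerance $0\le\delta\le\epsilon$,

$$N_\epsilon\ge\left\lfloor(1000n)^{-6d}\,\Phi_d(\kappa,\epsilon)\right\rfloor$$

At least this many solves occur before $f-\min f$ falls below $\tfrac12(4n)^{-d}$.

*Proof:* Fix $d$, and put $h=\lceil d/2\rceil$, $K_0=\kappa/(200\Lambda)$, and $\rho=\Lambda^{-3d}/\epsilon$. Note that $\Lambda^{3d}=(1000n)^{6d}$. If $K_0<1$ or $\rho<1$, the asserted bound is zero, and this $d$ is omitted.

Otherwise, we choose the parameters of Sec. III so that $K\le K_0$, $P\le\rho$, and $Y:=J_1\cdots J_d$ equals one of the four terms of $\Phi_d(K_0,1/\rho)$. Begin with $J_i=K$ for $i\equiv d\pmod2$ and $J_i=1$ for the other indices. Then $P=Y=K^h$.

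If $\rho\le K_0^h$, take $K=\rho^{1/h}$, which gives $Y=\rho$.

If $\rho>K_0^h$, take $K=K_0$. Raise the remaining $J_i$ continuously from $1$ to $K$, one at a time and in order of increasing $i$. Stop when $P=\rho$ or when all have reached $K$. There are three cases:

1) While $J_1$ is raised, which happens only for even $d$, we have $P=K^hJ_1^2$ and $Y=K^hJ_1$. Stopping here gives $Y=(K^h\rho)^{1/2}$.

2) Every other raised $J_i$ has two neighbors equal to $K$. Then $P$ grows as $J_i^3$ and $Y$ as $J_i$. The ratio $Y^3/P$ keeps the value it has at the start of this phase, which is $K^{d+1}$ for either parity of $d$. Stopping here gives $Y=(K^{d+1}\rho)^{1/3}$.

3) If all $J_i$ reach $K$, then $Y=K^d$.

Comparing terms and using $200\le\Lambda$, we obtain

$$Y\ge\Phi_d(K_0,1/\rho)\ge\Lambda^{-3d}\Phi_d(\kappa,\epsilon)$$

Now add the rescaled objectives $f_1$, in disjoint variables, over all retained $d$ and all chains of length $d$. Give any empty level one variable $x$, with objective $x^2/2$ and initial value zero.

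There are at most $(2n)^d$ chains of length $d$, so the initial objective is at most $\sum_{d\ge1}(2n)^d(4n)^{-d}=1$. By Lemma 2, the Hessian lies between $I/\kappa$ and $I$. Section II.B realizes the sum as an ATC problem. For any given nesting, apply Lemma 4 to a longest chain in it. □

*Remark:* The problem that serves all nestings has many variables. For one given nesting, a single summand suffices, with at most $4d$ local design variables per level.

### B. Upper Bound

*Theorem 2:* Let assumptions 1–4 hold, and let the nesting have depth $d$.

a) Let $0<\epsilon<1$ and $\bar\kappa=2+5\kappa\ln(2/\epsilon)$. If $0\le\delta\le8^{-d}\epsilon/\bar\kappa^2$, then

$$N_\epsilon\le[C\ln(2\kappa/\epsilon)]^{2d}\,\Phi_d(\kappa,\epsilon)\tag{17}$$

b) For every $0<\delta<1$, the total number of solves satisfies

$$N\le\min\left\{n^2/\delta,\ \ [Cn\kappa\ln(2/\delta)]^d,\ \ n\kappa^3[C\ln(2\kappa/\delta)]^{2d+3}\,\Phi_d(\kappa,\delta)\right\}$$

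*Proof of part a:* A call is *heavy* if its decrease exceeds $\epsilon$. We prove that the right side of inequality (17) bounds the number of all heavy calls.

Give the outermost call the empty address. Give child $j$ of the call with address $(j_1,\dots,j_s)$ the address $(j_1,\dots,j_s,j)$. The ancestors of a heavy call are heavy, and $24\kappa^2\delta\le\epsilon/2$. By inequality (11), every index in the address of a heavy call is at most $\bar\kappa$.

Fix $1\le r\le d$ and powers of two $J_1,\dots,J_r\in[1,\bar\kappa]$. Let $X$ be the number of heavy calls with addresses $(j_1,\dots,j_r)$ such that $J_i\le j_i<2J_i$ for every $i$.

For $1\le s\le r$, put $\theta_s=8^{s-r}\epsilon$. Let $G_s$ be the total decrease of those calls $(j_1,\dots,j_s)$ that have decrease greater than $\theta_s$ and satisfy

$$J_i\le j_i<2J_i\quad(i<s),\qquad J_s/2\le j_s<2J_s$$

Then $G_1\le1$ and $X\epsilon\le G_r$. We claim that

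$$G_{s+1}\le\min\left\{1,\frac{\tilde\kappa}{J_sJ_{s+1}}\right\}G_s,\qquad\tilde\kappa:=2048\bar\kappa\tag{18}$$

The parent of any call counted in $G_{s+1}$ is counted in $G_s$, so $G_{s+1}\le G_s$. This proves the claim unless both $J:=J_s$ and $J':=J_{s+1}$ are at least $8$. In that case, put $\theta=\theta_{s+1}$, and note that $\theta\ge8^{2-d}\epsilon\ge64\bar\kappa^2\delta$.

Fix a call $(j_1,\dots,j_{s-1})$ whose grandchildren contribute to $G_{s+1}$. Let $Z_i$ be the contribution made within its child $i$, and let $\mathcal I=\{i:Z_i>0\}\subset[J,2J)$. For $i\in\mathcal I$, we have $Z_i>\theta\ge48\kappa^2\delta$. Inequality (12), applied to child $i$ with index $J'/2$, gives $Z_i\le16b_i^2/J'+Z_i/2$. Hence,

$$b_i^2\ge J'Z_i/32$$

Let $k=\max\mathcal I$. Then $g_k>\theta$, whereas $16k\kappa\delta\le32\bar\kappa^2\delta\le\theta/2$. For $J/2\le j<J$, inequality (13) therefore gives

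$$\max\{g_j,g_{j+1}\}>\frac\theta8+\frac1{16\kappa}\sum_{i\in\mathcal I}b_i^2\ge\theta_s+\frac{J'}{512\kappa}\sum_{i\in\mathcal I}Z_i$$

The range $[J/2,J)$ contains $J/4$ disjoint pairs $\{j,j+1\}$. In each pair, a child with the larger decrease is counted in $G_s$. The children of the fixed call thus contribute at least $JJ'\sum Z_i/(2048\kappa)$ to $G_s$. Summing over the fixed calls proves claim (18).

We now combine $X\le J_1\cdots J_r$ with $X\epsilon\le G_r$. Directly, $X\le1/\epsilon$ and $X\le\tilde\kappa^r$. Using the second alternative in claim (18) only for odd $s$ gives

$$X^2\epsilon\le\tilde\kappa^{\lceil r/2\rceil}$$

Using it for every $s$ gives

$$X^3\epsilon\le\tilde\kappa^{r-1}J_1J_r\le\tilde\kappa^{r+1}$$

Hence, $X\le\Phi_d(\tilde\kappa,\epsilon)\le(\tilde\kappa/\kappa)^d\Phi_d(\kappa,\epsilon)$. Counting the empty address, there are at most $(2+\log_2\bar\kappa)^d$ choices of $r$ and $J_1,\dots,J_r$. Part a follows.

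*Proof of part b:* The first bound follows from Lemma 1c.

For the second, consider a pass with decrease $g>\delta$. Let $\Delta$ and $\zeta$ be the displacement and final subgradient of its second call. By Lemma 1c, $\Delta$ is a sum of at most $n^2g/\delta$ single-level steps $\sigma$, and $\sum\|\sigma\|_A^2\le2g$. Lemma 1b gives

$$|\zeta^t\Delta|\le2\sqrt\delta\sum\|\sigma\|_A\le3ng$$

Inequality (3) then gives $\|\Delta\|_A^2\le7ng$. By the first inequality in (15), the gap after the pass is at most $11n\kappa g$. Each such pass therefore multiplies the gap by at most $11n\kappa/(11n\kappa+1)$, and it must start with a gap greater than $\delta$. Every call thus has at most $2+12n\kappa\ln(1/\delta)$ passes. Because $n\le2^d$, the second bound follows.

For the third, put $\hat\kappa=2+5\kappa\ln(2/\delta)$ and $\epsilon=8^d\hat\kappa^2\delta$. If the outermost call is not heavy, Lemma 1c suffices. Otherwise, $\delta\le\epsilon<1$, and the proof of part a bounds the number of heavy calls by $[C\ln(2\kappa/\delta)]^{2d}\Phi_d(\kappa,\delta)$.

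In a heavy call, the passes after the first $\lceil\hat\kappa\rceil$ have total decrease at most $\epsilon$, by inequality (11). They form a call from their own starting design, so Lemma 1c applies to them. Every solve that is not heavy lies either in such a final portion or in a nonheavy call among the first $2\lceil\hat\kappa\rceil$ children of a heavy call. There are at most $C\hat\kappa$ such pieces per heavy call, and each contains at most $n(1+d8^d\hat\kappa^2)$ solves. □

### C. Comparison of Solution Sequences

For fixed $n$ and the tolerances of Theorem 2a, the two theorems determine the worst-case value of $N_\epsilon$ up to logarithms. At this resolution, the shape of a nesting matters only through its depth.

The count grows as $1/\epsilon$ until $1/\epsilon=\kappa^{\lceil d/2\rceil}$. For even $d$, it next grows as $\epsilon^{-1/2}$ until $1/\epsilon=\kappa^{d/2+2}$. It then grows as $\epsilon^{-1/3}$ and reaches the full product $\kappa^d$ at $1/\epsilon=\kappa^{2d-1}$. Table 1 applies this to the five sequences of Ref. 2.

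**Table 1 Worst-case exponent of $\kappa$ in $N_\epsilon$ for four levels, exact loops, and $\epsilon=\kappa^{-a}$**

| Sequence in Ref. 2 | Depth | Exponent |
|---|---|---|
| Fig. 5c | 2 | $\min\{a,\ (a+1)/2,\ 2\}$ |
| Figs. 5a, 5b, 5d, 5e | 3 | $\min\{a,\ (a+4)/3,\ 3\}$ |

The two shortcuts reported from experience in Ref. 2 avoid this cost, as a standard descent argument shows.

1) In the level-by-level sequence, a downward sweep with decrease $g$ leaves a gap of at most $2\kappa g$, by Lemma 1a. A gap of $\epsilon$ is reached in $O(n\kappa\ln(2/\epsilon))$ solves.

2) Suppose that any nesting is run repeatedly with tolerances $\delta_k=2^{-k}/\kappa$, $k=1,2,\dots$. Run $k$ starts with a gap of at most $4\kappa\delta_k$ and ends with at most $2\kappa\delta_k$. By Lemma 1c, it uses at most $n(1+4d\kappa)$ solves. A gap of $\epsilon$ is reached in $O(nd\kappa\ln(2/\epsilon))$ solves.

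Now take $\kappa=(1000n)^7$ and $\epsilon=\kappa^{-2n}$ in Theorem 1. Then $\Phi_d=\kappa^d$ for every $d\le n-1$. Every nesting with a fixed tolerance $\delta\le\epsilon$ needs at least

$$(1000n)^d\ge n^{\log_2n}$$

solves. A nesting that removes one level at a time needs at least $n^{n-1}$. On the same problem, level-by-level sweeps reach a gap of $\epsilon$ in $O(n^9\ln n)$ solves.

## VI. Conclusions

Recursive splitting carries convergence from two subforests to a whole hierarchy, but it does not preserve a cost linear in the condition number. For strongly convex problems with squared deviations and exact or sufficiently tight loops, the worst-case number of solves that improve the objective by more than $\epsilon$ is given by Eq. (1), up to logarithms and factors depending on the number of levels. Linear models already attain this cost, even when the nesting is chosen with knowledge of the problem. Gradual tightening of the tolerances removes a superpolynomial loss.

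Two points remain open. The bounds differ by a factor $n^{O(d)}$ in their dependence on the number of levels. In addition, for the total count $N$ at a positive tolerance $\delta$, Theorem 1 with $\epsilon=\delta$ matches Theorem 2b in the first and last regimes of Eq. (1), but a factor of at most $\kappa^3$, independent of the depth, remains in the two middle regimes.
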